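# Four Records per Patient: The Limits of Data Pooling through Aggregate Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Pu (2022) showed that reinforcement learning for a target patient class can benefit from historical data shared only as aggregate statistics. We determine how far this idea can be taken when the historical population is a mixture of $K$ unlabeled classes, one of which is the target. The answer depends on the number $m$ of records per patient that are tabulated jointly. For $T$ episodes of length $H$ in a $D$-parameter model with $2\le K\le D$, the minimax regret is, up to logarithms, $HD\sqrt T$ for $m=1$, $HK\sqrt T$ for $m=2,3$, and $H\sqrt{KT}$ for every $m\ge4$. The last rate cannot be improved even if all $K$ class models are revealed. Thus four-way tables are as good as complete knowledge of the population, although they do not identify it. Three records per patient are not, even with unlimited patient-level data. No separation between classes is assumed. The number of historical patients needed is polynomial, and its dependence $T^4$ on the number of episodes is optimal up to a logarithm. The upper bound rests on a new guarantee for posterior sampling in terms of the fourth-moment matrix of the prior.

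## 1. Introduction

A hospital that personalizes a preventative intervention has few observations on any one patient class. Other organizations have many, but privacy often restricts them to publishing tables of counts. Chen, Shi and Pu (2022), henceforth CSP, designed a reinforcement learning (RL) algorithm for this situation. It combines target data with the historical average reward and transition frequencies, and it has a smaller regret bound than its no-pooling counterpart when the two populations differ by at most a small gap $\Delta$. Their Remark 1 allows the historical population to be a mixture of classes, represented by its average.

Averaging discards the differences between classes, which are what personalization needs. A data owner could instead cross-tabulate two, three or more records of the same patient and still release only counts. We ask how much regret this saves, and at what order the savings stop.

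### 1.1 Challenges

If the $K$ class models were known, the learner would have $K$ candidate policies and could achieve regret of order $\sqrt{KT}$. However, identifying a general mixture of $K$ classes takes $2K-1$ observations per individual (Vandermeulen and Scott 2019).

Two observations reveal the linear span of the classes. Learning within that span gives regret of order $K\sqrt T$ (Kausik et al. 2024). This is the best guarantee we know of from a bounded number of records per individual without nondegeneracy conditions. To beat it, a learner must exploit the fact that there are only $K$ classes while being unable to find them.

### 1.2 Overview and Contributions

Define

$$
\Lambda_1=D,\qquad \Lambda_2=\Lambda_3=\min\{K,D\},\qquad \Lambda_m=\min\{\sqrt K,D\}\quad(m\ge4).
$$

With enough historical patients, we show that the minimax regret from aggregates of order $m$ is

$$
\min\big\{HT,\;H^2\Delta T,\;H\Lambda_m\sqrt T\big\},\tag{1}
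$$

up to a logarithmic factor and an additive $2H$. This holds for all $K,D\ge2$ when $m\le5$, and for all $m$ when $2\le K\le D$.

**I. Four-way tables suffice.** Theorem 2 attains (1) from aggregates alone. In a tabular model with $S$ states and $A$ actions, four-way tables give regret $O\big(H\sqrt{KT\log(2HSAT/w)}\big)$, where $w$ is a lower bound on the target's share of the population. This holds however large $\Delta$ is.

**II. Lower orders do not, and higher orders add nothing.** Theorem 3 gives matching lower bounds in a two-state readmission model. They hold even for learners who see patient-level records. At order one, the order used by CSP, knowing that there are just two classes does not improve the rate.

**III. A fourth-moment bound for posterior sampling.** Theorem 1 shows that posterior sampling has Bayesian regret $\tilde O(H\sqrt{rT})$, where $r$ is the rank of the fourth-moment matrix of the prior. The bound is stable under perturbations of that matrix.

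**Implications.** In the worst case, a data owner gains nothing by moving from two-way to three-way tables, gains a factor $\sqrt K$ by moving to four-way tables, and gains nothing afterwards (for $K\le D$). These are statements about information. We do not give a computationally efficient learner.

## 2. Literature Review

**Pooling Biased Data.** Cheung and Lyu (2024) characterize bandit regret when the offline data have a known bias bound. Wu et al. (2026) and Zhang and Sinclair (2026) treat tabular and linear mixture models. These papers have a single source model. Their rates are a minimum of two terms, for trusting and for ignoring the history, and (1) has the same shape. Our contribution is the dependence on $m$ and $K$.

**Latent Classes.** Hong et al. (2020) study latent bandits with the class models given. Gopalan et al. (2016) recover them from third-order tensors under a nondegeneracy condition. Kong et al. (2020) learn mixed linear regressions using tasks with about $\sqrt K$ samples each. Kwon et al. (2022) match moments of order up to $2K-1$ in latent bandits, for a different objective and at a sample cost exponential in that order.

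The closest work is Kausik et al. (2024). For bandits, our order-two upper bound is essentially theirs, and they need far fewer patients. They prove their rate optimal when the latent state ranges over a subspace. We show that it remains optimal for $K$ discrete classes up to order three, and that it stops being optimal at order four.

**Posterior Sampling.** Osband et al. (2013) analyze posterior sampling for RL. Goo and Hong (2026) prove that it attains the leading-order minimax rates in tabular and linear mixture models under arbitrary priors. Those bounds scale with the size of the model, and would be linear in $K$ on the span of the classes.

Our proof builds on the decoupling argument of Russo and Van Roy (2016), the log-determinant of the posterior covariance used by Hamidi and Bayati (2021), and the Bellman variance argument of Azar et al. (2017). The new step is to use fourth moments in the potential and to weight the decoupling by statistical leverage. Passing from Bayesian to worst-case regret by minimax duality follows Bubeck et al. (2015).

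## 3. Model Formulation

### 3.1 MDP Model

We consider a Markov decision process (MDP) with horizon $H$, finite state and action spaces, and a fixed initial state. Rewards lie in $\{0,1\}$; a reward in $[0,1]$ can be replaced by a coin flip with that mean. We call $x=(h,s,a)$ a *row* and $o=(r,s')$ an *outcome*.

There are known vectors $\psi(x,o)\in\mathbb R^D$ and a constant $B\ge1$ such that

$$
P_\theta(o\mid x)=\langle\psi(x,o),\theta\rangle,\qquad \sum_o\|\psi(x,o)\|\le B .
$$

Let $\Theta$ be the convex set of all $\theta$ with $\|\theta\|\le1$ for which $P_\theta$ is a probability kernel. Fix any row $x_0$ and put $u=\sum_o\psi(x_0,o)$. Then $\|u\|\le B$, and $\langle u,\theta\rangle=1$ on $\Theta$.

The tabular model of CSP is a special case. Take $D=2HS^2A$, $\theta=P/\sqrt{HSA}$, $\psi(x,o)=\sqrt{HSA}\,\mathbf e_{x,o}$ and $B=2S\sqrt{HSA}$.

The learner interacts with a target $\theta^*\in\Theta$ for $T$ episodes. Its *regret* is $T$ times the optimal value of $\theta^*$ minus its expected total reward. The expectation also covers the historical data.

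### 3.2 Historical Data and Aggregate Statistics

The historical population is an unknown distribution $\mu$ on at most $K$ points of $\Theta$, with mean $\theta_0$. Each of $N$ independent patients draws an unobserved class $\theta\sim\mu$ and contributes $m$ records, which are independent given $\theta$. A record is a pair $(x,o)$, where $x$ is drawn from a known design and $o\sim P_\theta(\cdot\mid x)$.

We assume a known function $z(x,o)\in\mathbb R^D$ with $\|z\|\le B$ and $\mathbb E_\theta z=\theta$ for all $\theta\in\Theta$. In the tabular model, take $x$ uniform and $z=\sqrt{HSA}\,\mathbf e_{x,o}$. Write $z_{ij}$ for its value on record $j$ of patient $i$. The *aggregates of order $m$* are

$$
\hat{\mathsf T}_j=\frac1N\sum_{i=1}^N z_{i1}\otimes\cdots\otimes z_{ij},\qquad j=1,\dots,m .
$$

In the tabular model, $\hat{\mathsf T}_j$ is a rescaled $j$-way table of counts, and $\hat{\mathsf T}_1$ determines the statistics that CSP share.

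**Assumption 1.** There are known constants $w,\Delta>0$ such that:

1. $\mu(\{\theta^*\})\ge w$;
2. at every row, the mean rewards of $\theta^*$ and $\theta_0$ differ by at most $\Delta$, and their next-state distributions differ by at most $\Delta$ in $\ell_1$.

Part 2 is the closeness assumption of CSP, and it is vacuous for $\Delta=2$. Part 1 says that the target is represented in the history. It is relaxed at the end of Section 4.

## 4. Data Pooling with Four-way Tables

**Design Ideas.** Let $q(\theta)=\theta\otimes\theta$. For a distribution $\nu$ on $\Theta$, define

$$
\Gamma(\nu)=\mathbb E_\nu[\theta\theta^\top],\qquad Q(\nu)=\mathbb E_\nu[q(\theta)q(\theta)^\top].
$$

Four-way tables estimate $Q(\mu)$, which has rank at most $K$. They therefore confine the target to a set on which quadratic functions span at most $K$ dimensions. That set may still contain a continuum of models.

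The usual analysis bounds squared regret by the product of a linear dimension $d$ and the information gained. Bounding these two factors separately loses too much here. Suppose instead that an observation is informative about a linear function $\ell$. The product of $\ell$ with each of the $d$ linear coordinates is a quadratic function, so the observation shrinks about $d$ directions of $Q$ at once. The decrease in $\log\det Q$ therefore pays for both factors together, and only $K$ directions are available to shrink.

### 4.1 A Fourth-moment Bound for Posterior Sampling

In each episode, posterior sampling draws $\tilde\theta$ from the current posterior and follows an optimal policy for $\tilde\theta$.

**Theorem 1.** *Let $\nu$ be a finitely supported prior on $\Theta$, and let $0<\gamma\le B^{-2}$. The regret of posterior sampling, averaged over $\theta^*\sim\nu$, is at most*

$$
16H\sqrt{T\log\det\big(I+\gamma^{-2}Q(\nu)\big)}+5H^2BT\sqrt{D\gamma}.
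$$

The proof is in Appendix A. The rank of $Q(\nu)$ is at most $D^2$, and at most the number of atoms of $\nu$. So this one bound contains both the linear rate $HD\sqrt T$ and the finite-class rate $H\sqrt{KT}$.

### 4.2 Moment-pooling Algorithm and Regret Bound

Set

$$
\gamma=\frac1{25DH^2B^2T},\qquad \eta=\frac{w^2\gamma^2}{5D^2},\qquad L=\log\Big(1+\frac1{w^2\gamma^2}\Big),\qquad N_0=\frac{4B^8\log(eT)}{\eta^2}.
$$

Let $\hat\Gamma$ and $\hat Q$ be the symmetric parts of $\hat{\mathsf T}_2$ and $\hat{\mathsf T}_4$, viewed as $D\times D$ and $D^2\times D^2$ matrices.

**Algorithm 1 (Moment Pooling).**

1. If $2H^2\Delta T+2H\le20H\Lambda_m\sqrt{TL}$, project $\hat{\mathsf T}_1$ onto $\Theta$ and follow an optimal policy of the resulting model in every episode.
2. Otherwise form the candidate set
$$
\hat\Theta=\begin{cases}\Theta,&m=1,\\ \{\theta\in\Theta:\ w\,\theta\theta^\top\preceq\hat\Gamma+\eta I\},&m=2,3,\\ \{\theta\in\Theta:\ w\,q(\theta)q(\theta)^\top\preceq\hat Q+\eta I\},&m\ge4.\end{cases}
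$$
Run a randomized learner that minimizes the worst-case regret over $\hat\Theta$. If $\hat\Theta$ is empty, act arbitrarily.

Step 2 is well defined because there are finitely many deterministic $T$-episode learners.

**Theorem 2.** *Under Assumption 1, if $N\ge N_0$, the regret of Algorithm 1 is at most*

$$
\min\big\{HT,\;2H^2\Delta T+2H,\;20H\Lambda_m\sqrt{TL}\big\}.
$$

The proof is in Appendix B. Note that $N_0=O\big(B^{16}D^8H^8w^{-4}\,T^4\log(eT)\big)$. We have optimized only the exponent of $T$.

**Extension to Approximate Membership.** The target need not coincide with a historical class.

**Proposition 1.** *Let $m\ge2$ and $N\ge N_0$. Suppose the target is any kernel $P$ with $\|P(\cdot\mid x)-P_\theta(\cdot\mid x)\|_1\le\zeta$ at every row, where $\zeta$ is known and $\theta$ is a class of weight at least $w$. Then some learner using aggregates of order $m$ has regret at most*

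$$
20H\Lambda_m\sqrt{TL}+8H^2\zeta\sqrt K\,T.
$$

For $m\ge4$ and $K\le D$, the rate is thus unchanged when $\zeta\le1/(H\sqrt T)$.

## 5. Lower Bounds: Post-discharge Intervention Bundles

A discharged patient is healthy (state 0, the initial state) or readmitted (state 1, absorbing). The reward is 1 if the next state is healthy and 0 otherwise. An action $a\in\{\pm1\}^{D-1}$ is a bundle that switches each of $D-1$ intervention components on or off. A healthy patient is readmitted in the current epoch with probability

$$
p-\langle a,\beta\rangle,\qquad p=\frac1{4H},
$$

where the vector $\beta$ of component effects depends on the class.

This fits Section 3 with $\theta=(1,\beta)/2$ and $B=4\sqrt D$. At healthy rows, the two possible outcomes have features $2(p,-a)$ and $2(1-p,a)$. At readmitted rows, the single outcome has feature $2(1,0)$. The design draws $h$ and $a$ uniformly with $s=0$, and $z=(1,-a\mathbf 1\{s'=1\})/2$.

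**Theorem 3.** *Let $K,D\ge2$, $H,T\ge1$, $\Delta>0$ and $w\le1/K$. In each setting below, every learner has regret at least*

$$
\frac1{1400}\min\big\{HT,\;H^2\Delta T,\;H\Lambda\sqrt T\big\}
$$

*for some population and target in this model that satisfy Assumption 1.*

* *(a) $m\le5$, the learner sees all records of any number of patients, and $\Lambda=\Lambda_m$.*
* *(b) $K\le D$, the learner is told $\mu$, and $\Lambda=\sqrt K$.*
* *(c) $m=4$, the learner sees all records of $N\le(HT)^4/K^6$ patients, and $\Lambda=\min\{K,D\}$.*

The proof is in Appendix C. Parts (a) and (b), together with Theorem 2, establish (1). Part (c) shows that when $N$ is much smaller than $T^4$, the fourth record does not improve the rate.

The hard populations are shifts of an error-correcting code. Shifting changes every class but preserves the low-order moments. The instances for $m=5$ therefore also show that the tables used in Theorem 2 do not identify the population.

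**Remark 1 (Size of the Action Space).** The gap between orders three and four is polynomial in $K$ in a model with $O(K)$ parameters, but it uses exponentially many bundles. For $H=1$ this cannot be avoided. Linear bandits with $A$ actions in dimension $K$ admit regret $O(\sqrt{KT\log(AT)})$ (Lattimore and Szepesvári 2020, Chapter 22).

## 6. Conclusion and Future Work

For a mixed historical population, the order of the shared tables determines the regret. Order four attains the rate of a learner who knows every class, and no lower order does.

Several questions remain open. We do not know an efficient learner with this rate, the exact rate when $m\ge6$ and $K>D$, or the best coefficient of $\zeta$ in Proposition 1. Our records also come from a design that is independent of the class, so confounded observational data are not covered.

## Appendix A. Proof of Theorem 1

**Notation.** Fix an episode and let $\nu_1$ be the posterior at its start. Define

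$$
M(\nu)=Q(\nu)+\gamma^2I,\qquad M_1=M(\nu_1),\qquad \Gamma=\Gamma(\nu_1),\qquad \Sigma=\Gamma+\gamma I,
$$

$$
\kappa(\theta)=\theta^\top\Sigma^{-1}\theta,\qquad \|\ell\|_*^2=\mathbb E_{\nu_1}\big[\langle\ell,\theta\rangle^2\kappa(\theta)\big]\quad(\ell\in\mathbb R^D).
$$

The leverage $\kappa$ is positive on $\Theta$, since $0\notin\Theta$.

For $Z\succ0$ with eigenvalues $\lambda_i$, put

$$
\Phi(Z)=\operatorname{tr}(Z-I)-\log\det Z=\sum_i\varphi(\lambda_i),\qquad \varphi(\lambda)=\lambda-1-\log\lambda\ge0 .
$$

We have $|\lambda-1|\le\sqrt{2\varphi(\lambda)}+\varphi(\lambda)$. For $\lambda\le1$, this follows from $\varphi(\lambda)\ge(1-\lambda)^2/2$. For $\lambda>1$, write $\lambda=1+s+s^2/2$ with $s>0$. Then $\log\lambda\le s$, so $\varphi(\lambda)\ge s^2/2$, which gives the claim. Consequently

$$
\|Z-I\|_F\le\sqrt{2\Phi(Z)}+\Phi(Z).\tag{2}
$$

### A.1 Decoupling with Leverage

**Lemma 1.** *There are nonnegative functions $\rho,\rho_0$ on $\Theta$ with $\mathbb E_{\nu_1}\rho^2\le1$ and $\mathbb E_{\nu_1}\rho_0^2\le D\gamma$ such that, for all $\ell$ and $\theta$,*

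$$
|\langle\ell,\theta\rangle|\le\rho(\theta)\|\ell\|_*+\rho_0(\theta)\|\ell\| .
$$

*Proof.* Write $\theta=\Gamma\Sigma^{-1}\theta+\gamma\Sigma^{-1}\theta$. For the second part, set $\rho_0(\theta)=\gamma\|\Sigma^{-1}\theta\|$. Then

$$
\mathbb E_{\nu_1}\rho_0^2=\gamma^2\operatorname{tr}(\Sigma^{-1}\Gamma\Sigma^{-1})\le\gamma^2\operatorname{tr}\Sigma^{-1}\le D\gamma .
$$

For the first part, let $\theta'\sim\nu_1$. By Cauchy–Schwarz,

$$
|\ell^\top\Gamma\Sigma^{-1}\theta|=\big|\mathbb E_{\theta'}[\langle\ell,\theta'\rangle\,\theta'^\top\Sigma^{-1}\theta]\big|\le\|\ell\|_*\,\rho(\theta),\qquad \rho(\theta)^2:=\mathbb E_{\theta'}\frac{(\theta'^\top\Sigma^{-1}\theta)^2}{\kappa(\theta')}.
$$

Finally, $\mathbb E_{\theta\sim\nu_1}(\theta'^\top\Sigma^{-1}\theta)^2=\theta'^\top\Sigma^{-1}\Gamma\Sigma^{-1}\theta'\le\kappa(\theta')$. Hence $\mathbb E_{\nu_1}\rho^2\le1$. ∎

### A.2 The Effect of One Observation

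Fix a distribution $\nu$ and a row $x$. Let $\bar P(o)=\mathbb E_\nu P_\theta(o\mid x)$ be the predictive law, and let $\nu^o$ be the posterior after outcome $o$. For a function $g$ from outcomes to $[0,H]$, define

$$
\xi=g-\mathbb E_{\bar P}g,\qquad v=\mathbb E_{\bar P}\xi^2,\qquad \ell=\sum_o\xi(o)\psi(x,o),\qquad \delta=\log\det M(\nu)-\mathbb E_{\bar P}\log\det M(\nu^o).
$$

Note that $\|\ell\|\le HB$ and $\langle\ell,\theta\rangle=\mathbb E_{P_\theta}g-\mathbb E_{\bar P}g$.

**Lemma 2.** *We have $\delta\ge0$. If $\frac12M_1\preceq M(\nu)\preceq2M_1$, then*

$$
\|\ell\|_*\le2\sqrt{2v\delta}+2H\delta+HB\sqrt{2D\gamma}.
$$

*Proof.* Write $M=M(\nu)$. Bayes' rule gives $\bar P(o)Q(\nu^o)=\mathbb E_\nu[P_\theta(o\mid x)qq^\top]$. Therefore $\mathbb E_{\bar P}M(\nu^o)=M$, and

$$
W:=\mathbb E_{\bar P}\big[\xi(o)\,(M(\nu^o)-M)\big]=\mathbb E_\nu\big[\langle\ell,\theta\rangle\,qq^\top\big].
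$$

Let $Z^o=M^{-1/2}M(\nu^o)M^{-1/2}$. Since $\mathbb E_{\bar P}Z^o=I$, we have $\delta=\mathbb E_{\bar P}\Phi(Z^o)\ge0$. By (2) and Cauchy–Schwarz,

$$
\omega:=\|M^{-1/2}WM^{-1/2}\|_F\le\mathbb E_{\bar P}\big[|\xi|\,\|Z^o-I\|_F\big]\le\sqrt{2v\delta}+H\delta.\tag{3}
$$

To bound $\omega$ from below, we test $W$ against the $D^2\times D$ matrices $U=\Sigma^{-1/2}\otimes u$ and $Y=\Sigma^{-1/2}\otimes\ell$. On $\Theta$ they satisfy

$$
U^\top q(\theta)=\Sigma^{-1/2}\theta,\qquad Y^\top q(\theta)=\langle\ell,\theta\rangle\,\Sigma^{-1/2}\theta .
$$

Because $\gamma\|u\|^2\le1$,

$$
U^\top M_1U=\Sigma^{-1/2}\big(\Gamma+\gamma^2\|u\|^2I\big)\Sigma^{-1/2}\preceq I.\tag{4}
$$

Hence $\|M^{1/2}U\|_{\rm op}\le\sqrt2$. Next put

$$
y^2=\operatorname{tr}(Y^\top MY)=\mathbb E_\nu[\langle\ell,\theta\rangle^2\kappa]+y_0^2,\qquad y_0^2=\gamma^2\|\ell\|^2\operatorname{tr}\Sigma^{-1}\le D\gamma H^2B^2 .
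$$

The formula for $W$ now gives

$$
y^2-y_0^2=\operatorname{tr}(U^\top WY)\le\|M^{1/2}U\|_{\rm op}\;\omega\;\|M^{1/2}Y\|_F\le\sqrt2\,\omega y.\tag{5}
$$

Thus $y\le\sqrt2\,\omega+y_0$. Also $\|\ell\|_*^2\le\operatorname{tr}(Y^\top M_1Y)\le2y^2$. So $\|\ell\|_*\le2\omega+\sqrt2\,y_0$, and (3) completes the proof. ∎

### A.3 Regret in One Episode

**Lemma 3.** *Let $\nu_{H+1}$ be the posterior at the end of the episode, and let $\bar J=\log\det M_1-\mathbb E\log\det M(\nu_{H+1})$. Given the past, the expected regret of the episode is at most*

$$
16H\sqrt{\bar J}+5H^2B\sqrt{D\gamma}.
$$

*Proof.* Given the past, $\theta^*$ and $\tilde\theta$ are independent with law $\nu_1$. Let $\tilde V_h$ be the optimal value functions of $\tilde\theta$. Define

$$
X_h=\sum_{j<h}r_j+\tilde V_h(s_h)\in[0,H],\qquad R(\tilde\theta)=\mathbb E[X_1-X_{H+1}\mid\tilde\theta]\le H .
$$

The optimal values of $\theta^*$ and $\tilde\theta$ have the same law, and $X_{H+1}$ is the reward collected. So the expected regret equals $\mathbb E R(\tilde\theta)$. We condition on $\tilde\theta$ until the last step of the proof.

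Let $\nu_h$ be the posterior of $\theta^*$ before epoch $h$. Apply the definitions of Section A.2 to $\nu_h$, the current row, and $g(r,s')=r+\tilde V_{h+1}(s')$. This defines $\xi_h,v_h,\ell_h,\delta_h$. Given the earlier outcomes, $o_h$ has the predictive law. The Bellman equation for $\tilde\theta$ gives

$$
X_{h+1}=X_h-b_h+\xi_h(o_h),\qquad b_h:=\langle\ell_h,\tilde\theta\rangle .
$$

Put $J=\mathbb E\sum_{h\le H}\delta_h$. Its average over $\tilde\theta$ is $\bar J$.

*Stopping.* Let $\tau$ be the first $h\le H$ at which $\frac12M_1\preceq M(\nu_h)\preceq2M_1$ fails, with $\tau=H+1$ if there is none. The matrices $M(\nu_h)$ form a martingale. Hence $\Phi\big(M_1^{-1/2}M(\nu_h)M_1^{-1/2}\big)$ is a nonnegative submartingale with final mean $J$. Since $\varphi>1/6$ outside $[1/2,2]$, Doob's inequality gives $\mathbb P(\tau\le H)\le6J$. With $G=\mathbb E\sum_{h<\tau}|b_h|$, it follows that

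$$
R\le\mathbb E[X_1-X_\tau]+H\,\mathbb P(\tau\le H)\le G+6HJ.\tag{6}
$$

*Total variance.* The conditional mean of $X_{h+1}^2$ is $(X_h-b_h)^2+v_h$, which is at least $X_h^2-2H|b_h|+v_h$. Summing over $h<\tau$ gives

$$
\mathbb E\sum_{h<\tau}v_h\le H^2+2HG.\tag{7}
$$

*Bounding $G$.* Write $\rho=\rho(\tilde\theta)$ and $\mathrm{err}=H^2B\big(\rho\sqrt{2D\gamma}+\rho_0(\tilde\theta)\big)$. Lemma 2 applies whenever $h<\tau$. Combining it with Lemma 1, Cauchy–Schwarz and (7), we obtain

$$
\begin{aligned}
G&\le2\sqrt2\,\rho\sqrt{J(H^2+2HG)}+2H\rho J+\mathrm{err}\\
&\le2\sqrt2\,H\rho\sqrt J+\tfrac12G+8H\rho^2J+2H\rho J+\mathrm{err}.
\end{aligned}
$$

The second line uses $4\rho\sqrt{HJG}\le G/2+8H\rho^2J$. Solve for $G$ and substitute into (6). With $\chi=(1+\rho)\sqrt J$, this gives

$$
R\le H(6\chi+16\chi^2)+2\,\mathrm{err}.
$$

If $\chi\le1/8$, then $R\le8H\chi+2\,\mathrm{err}$. If $\chi>1/8$, the same bound holds because $R\le H$.

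Finally, average over $\tilde\theta\sim\nu_1$. By Lemma 1 and Cauchy–Schwarz,

$$
\mathbb E\chi\le2\sqrt{\bar J},\qquad 2\,\mathbb E\,\mathrm{err}\le2(\sqrt2+1)H^2B\sqrt{D\gamma}\le5H^2B\sqrt{D\gamma}.\qquad∎
$$

*Proof of Theorem 1.* The expectations of $\bar J$ telescope over the $T$ episodes. Since $M(\cdot)\succeq\gamma^2I$, their sum is at most $\log\det(I+\gamma^{-2}Q(\nu))$, where $\nu$ is the prior. Sum the bound of Lemma 3 and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs of the Pooling Guarantees

### B.1 Proof of Theorem 2

The bound $HT$ holds for every learner. It remains to bound the regret of each step of Algorithm 1 by the corresponding term.

The algorithm uses a single aggregate $\hat{\mathsf T}_j$ with $j\le4$. It is an average of $N$ independent tensors of norm at most $B^4$, with mean $\mathbb E_\mu\theta^{\otimes j}$. Its expected Euclidean error is at most $B^4/\sqrt N$. By the bounded differences inequality, with probability at least $1-1/T$ the error is at most

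$$
B^4\big(1+\sqrt{2\log T}\big)/\sqrt N\le\eta .
$$

The complementary event contributes at most $H$ to the regret. We now work on the good event.

*Step 1 of the algorithm.* The projection is within $\eta$ of $\theta_0$, so its rows are within $B\eta$ of those of $\theta_0$ in $\ell_1$. By the Bellman recursion and Assumption 1, every policy has values under the projection and under $\theta^*$ that differ by at most $H^2(\Delta+B\eta)$. The total regret is therefore at most $2H^2(\Delta+B\eta)T+H\le2H^2\Delta T+2H$.

*Step 2 of the algorithm.* The target belongs to $\hat\Theta$, because $w\,\theta^*\theta^{*\top}\preceq\Gamma(\mu)$ and $w\,q(\theta^*)q(\theta^*)^\top\preceq Q(\mu)$. We claim that every distribution $\nu$ on $\hat\Theta$ satisfies

$$
\log\det\big(I+\gamma^{-2}Q(\nu)\big)\le\Lambda_m^2L+1.\tag{8}
$$

The left side is always at most $D^2L$, which settles $m=1$. For the other cases we use the following fact. If $Q(\nu)\preceq Q_0+E$ with $Q_0,E\succeq0$, then the left side of (8) is at most $\log\det(I+\gamma^{-2}Q_0)+\gamma^{-2}\operatorname{tr}E$.

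* For $m\ge4$, we have $Q(\nu)\preceq(Q(\mu)+2\eta I)/w$. Take $Q_0=Q(\mu)/w$, which has rank at most $K$ and eigenvalues at most $1/w$. The remainder has trace $2\eta D^2/w\le\gamma^2$.
* For $m=2,3$, each candidate satisfies $\theta\theta^\top\preceq(\Gamma(\mu)+2\eta I)/w$. Hence $Q(\nu)\preceq(\Gamma(\mu)+2\eta I)^{\otimes2}/w^2$. Take $Q_0=\Gamma(\mu)^{\otimes2}/w^2$, which has rank at most $K^2$ and eigenvalues at most $1/w^2$. The remainder has trace at most $(4\eta D+4\eta^2D^2)/w^2\le\gamma^2$.

This proves (8).

There are finitely many deterministic learners. By the minimax theorem, the optimal worst-case regret over $\hat\Theta$ equals the supremum of the optimal Bayesian regret over finitely supported priors on $\hat\Theta$. By Theorem 1, (8) and the choice of $\gamma$, this is at most

$$
16H\sqrt{T(\Lambda_m^2L+1)}+H\sqrt T .
$$

Adding $H$ for the bad event and using $L>6$ gives $20H\Lambda_m\sqrt{TL}$. ∎

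### B.2 Proof of Proposition 1

Run a minimax learner for the set of pairs $(\theta,P)$ with $\theta\in\hat\Theta$ and $P$ within $\zeta$ of $P_\theta$ at every row. As before, it suffices to bound the regret of posterior sampling for a finitely supported prior on such pairs. Posterior updates and planning now use $P$. The quantities $M,\Sigma,\kappa,\rho,\rho_0$ are defined from the law of $\theta$.

Only two identities in Appendix A change, because $\sum_o\xi(o)P(o\mid x)$ equals $\langle\ell,\theta\rangle$ only up to an error of at most $H\zeta$.

First, this error enters $W$. By Cauchy–Schwarz, (5) becomes

$$
y^2-y_0^2\le\sqrt2\,\omega y+H\zeta y\sqrt{\mathbb E_\nu\kappa}.
$$

To bound $\mathbb E_\nu\kappa$, note that $\Gamma\preceq(\Gamma(\mu)+2\eta B^2I)/w$. For $m\ge4$, this follows by multiplying the constraint defining $\hat\Theta$ on both sides by $I\otimes u$. So all but $K$ eigenvalues of $\Gamma$ are at most $2\eta B^2/w$. Using the identity in (4),

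$$
\mathbb E_\nu\kappa\le2\operatorname{tr}(U^\top M_1U)\le2\Big(K+\frac{2D\eta B^2}{w\gamma}+D\gamma B^2\Big)\le4K .
$$

The bound in Lemma 2 therefore increases by at most $2\sqrt2\,H\zeta\sqrt K$.

Second, the Bellman error $b_h$ in Lemma 3 differs from $\langle\ell_h,\tilde\theta\rangle$ by at most $H\zeta$.

Together, these changes increase $\mathrm{err}$ by at most $H^2\zeta(1+2\sqrt2\,\rho\sqrt K)$. They increase $2\,\mathbb E\,\mathrm{err}$ by at most $8H^2\zeta\sqrt K$ per episode. ∎

## Appendix C. Proof of Theorem 3

The two-state construction and the coordinatewise testing argument follow the standard lower bounds for linear models (Lattimore and Szepesvári 2020, Zhou et al. 2021). The additional task is to place each hard target in a small population whose records do not reveal it.

### C.1 The Populations

Let $n=\lfloor m/2\rfloor\in\{0,1,2\}$ in part (a), and let $n=1$ in parts (b) and (c). Let $d$ be the largest power of two with $d\le D-1$ and $2d^n\le K$. By maximality, $2d\ge D$ or $2(2d)^n>K$.

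Put $\lambda=d$ in (a) and (c), and $\lambda=\sqrt d$ in (b). In every case $\lambda\ge\Lambda/4$. Set

$$
\alpha=\min\Big\{\frac\Delta2,\ \frac1{8H},\ \frac{\lambda}{32H\sqrt T}\Big\},\qquad \varepsilon=\frac\alpha d .
$$

We use the classical limited-independence distribution obtained from dual BCH codes (Alon et al. 1986). If $d=1$, let $c$ be a uniform sign. Otherwise, index the coordinates by $i\in\mathbb F_d$ and set

$$
c_i=(-1)^{\,b_0+\operatorname{Tr}\left(\sum_{j=1}^n b_j\,i^{2j-1}\right)},
$$

where $b_0\in\mathbb F_2$ and $b_1,\dots,b_n\in\mathbb F_d$ are independent and uniform. The vector $c$ takes at most $2d^n\le K$ values, each with probability at least $1/K$. One of them is the all-ones vector.

Any $2n+1$ coordinates of $c$ are independent uniform signs. Indeed, a product over a nonempty set of distinct coordinates has mean zero unless the set has even size and $\sum i^{2j-1}=0$ for all $j\le n$. This cannot happen for two elements when $n\ge1$. When $n=2$, four distinct elements with sum zero have cubes summing to $(i_1+i_2)(i_2+i_3)(i_1+i_3)\neq0$.

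For $\sigma\in\{\pm1\}^d$, let $\mu_\sigma$ be the law of $\beta=\varepsilon(\sigma_ic_i)_i$, padded with zeros to length $D-1$. Then:

* the moments of $\mu_\sigma$ up to order $2n+1$ do not depend on $\sigma$;
* $\mu_\sigma$ has mean zero, and for $n\ge1$ it satisfies $\mathbb E\langle a,\beta\rangle^2=\varepsilon^2d=\alpha^2/d$ for every action $a$;
* every class has $\|\beta\|_1=\alpha\le\min\{\Delta/2,\,p/2\}$, so every class is a valid target under Assumption 1.

### C.2 Reduction to Testing

Under the target $\beta$, action $a$ in the healthy state at epoch $h$ has suboptimality gap $(\alpha-\langle a,\beta\rangle)(1+V^*_{h+1}(0))$. Moreover,

$$
1+V^*_{h+1}(0)\ge\sum_{j=0}^{H-h}(1-p)^j\ge\tfrac34(H-h+1).
$$

For episode $t$ and epoch $h$, define

$$
F_{t,h}(\beta)=\mathbf 1\{s_{t,h}=0\}\big(1-\langle a_{t,h},\beta\rangle/\alpha\big)\in[0,2].
$$

Regret is the expected sum of the gaps. Suppose that, under some random choice of instance, $\mathbb E F_{t,h}\ge1/4$ for all $t$ and $h$. Then the average regret is at least

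$$
\frac{3\alpha}{16}\,T\sum_{h=1}^H(H-h+1)\ge\frac3{32}\,\alpha H^2T\ge\frac1{1400}\min\big\{HT,\,H^2\Delta T,\,H\Lambda\sqrt T\big\}.
$$

It remains to find such a random instance in each part.

All readmission probabilities lie in $[p/2,3p/2]$. So a patient is healthy at any given epoch with probability at least $5/8$, and at least $3/4$ when $\beta=0$. For two such probabilities $p'$ and $p''$, the Bernoulli divergence satisfies

$$
\mathrm{KL}(p'\,\|\,p'')\le\frac{(p'-p'')^2}{p''(1-p'')}\le10H(p'-p'')^2.\tag{9}
$$

### C.3 Parts (a) and (c)

Draw $\sigma$ uniformly, and take the population $\mu_\sigma$ with target $\beta=\varepsilon\sigma$. Let $\mathbb P_\sigma$ be the law of all historical and online data. Let $\sigma'$ differ from $\sigma$ in coordinate $i$ only. By (9) and the chain rule, the online data contribute at most

$$
HT\cdot10H(2\varepsilon)^2\le\frac{40}{1024}<\frac1{16}
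$$

to $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})$.

In part (a), the probability of any $m$ records of one patient is the $\mu_\sigma$-average of a polynomial in $\beta$ of degree at most $m\le2n+1$. It does not depend on $\sigma$, so the historical data contribute nothing.

In part (c), we compare with $\beta=0$. A record has likelihood ratio $1+y\langle a,\beta\rangle\ge1/2$, where $y=-1/p$ after a readmission and $y=1/(1-p)$ otherwise. Under $\beta=0$, we have $\mathbb E_0y^2=1/(p(1-p))\le16H/3$. The four records of one patient have likelihood ratio

$$
\mathcal L_\sigma=\mathbb E_{\mu_\sigma}\prod_{j=1}^4\big(1+y_j\langle a_j,\beta\rangle\big)\ge\frac1{16}.
$$

Only the term of degree four depends on $\sigma$, and

$$
\Big|\mathbb E_{\mu_\sigma}\prod_{j=1}^4\langle a_j,\beta\rangle\Big|\le\alpha^2\,\mathbb E_{\mu_\sigma}\big|\langle a_1,\beta\rangle\langle a_2,\beta\rangle\big|\le\frac{\alpha^4}d .
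$$

Bounding KL by $\chi^2$, each patient therefore contributes at most

$$
\mathbb E_0\frac{(\mathcal L_\sigma-\mathcal L_{\sigma'})^2}{\mathcal L_{\sigma'}}\le16\Big(\frac{16H}3\Big)^4\frac{4\alpha^8}{d^2}\le\frac{2^{-24}d^6}{(HT)^4}.
$$

Since $d\le K$ and $N\le(HT)^4/K^6$, the historical data contribute less than $1/16$.

In both parts, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le1/4$. Write $s$ and $a$ for the state and action at $(t,h)$. Then

$$
\mathbb P_\sigma(s=0,\,a_i\ne\sigma_i)+\mathbb P_{\sigma'}(s=0,\,a_i\ne\sigma'_i)\ge\mathbb P_\sigma(s=0)-\tfrac14\ge\tfrac38 .
$$

We also have $F_{t,h}=\frac2d\sum_{i\le d}\mathbf 1\{s=0,\,a_i\ne\sigma_i\}$. Averaging over $\sigma$ gives $\mathbb EF_{t,h}\ge3/8$.

### C.4 Part (b)

Fix any $\sigma$, reveal $\mu=\mu_\sigma$, and draw the target $\beta$ from $\mu$. The historical data are independent of $\beta$. Let $\mathbb P_\beta$ be the law of the interaction, and let $\mathbb P_0$ be its law when the same learner faces $\beta=0$. By (9),

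$$
\mathbb E_{\beta\sim\mu}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\beta)\le HT\cdot10H\,\frac{\alpha^2}d\le\frac{10}{1024}.
$$

By Pinsker's and Jensen's inequalities, the average total variation distance is less than $1/4$. Since $F_{t,h}\in[0,2]$ and $\mu$ has mean zero,

$$
\mathbb E_{\beta\sim\mu}\mathbb E_\beta F_{t,h}(\beta)\ge\mathbb E_{\beta\sim\mu}\mathbb E_0F_{t,h}(\beta)-\tfrac12=\mathbb P_0(s_{t,h}=0)-\tfrac12\ge\tfrac14 .
$$

This completes the proof of Theorem 3. ∎
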